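\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry,natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bgamma}{\bm{\gamma}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A short proof of the mean squared error bound\\ for the multivariate allometric regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\\
In the multivariate allometric regression model, the explanatory variables move the mean response along the first principal eigenvector of the error covariance matrix.
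Tsukuda and Matsuura estimated this vector from a weighted sum of the regression and residual sum-of-squares matrices, and proved an explicit non-asymptotic bound for the mean squared error.
This paper gives a short, self-contained proof of a slightly stronger bound under the same assumptions.
After an independent copy of the data is introduced, the only moment formula needed is the mean of a quadratic form.
No Wishart theory is used, and no third or fourth moments of the errors are calculated.
The weight minimizing the bound follows from the Cauchy--Schwarz inequality, together with a formula for the minimum that makes the consistency results for this weight immediate.
\vspace{3mm}\\
{\bf Keywords}:
Gaussian decoupling,
multivariate regression model,
principal component analysis,
sum-of-squares matrix.
\vspace{3mm}\\
{\bf Mathematics Subject Classification}: 62H25, 62H12, 62J05

\section{Introduction}\label{sec:1}

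The multivariate allometric regression model of \citet{TI06} describes responses whose mean changes in the direction in which they vary most.
Both the fitted values and the residuals carry information on this direction, which raises the question of how accurately it can be estimated by combining them.

Let the $n\times p$ response matrix be
\begin{equation}\label{model}
\bm{Y}=\bm{1}_n\bm{\mu}'+\bm{X}\bm{\alpha}\bgamma_1'+\bm{E},
\end{equation}
where $\bm{1}_n$ is the vector of ones, $\bm{\mu}\in\mathbb{R}^p$, $\bm{\alpha}\in\mathbb{R}^q$, and $\bm{X}$ is a non-random $n\times q$ matrix of rank $q$ with $\bm{X}'\bm{1}_n=\bm{0}_q$ and $1\le q<n-1$.
The rows of $\bm{E}$ are independent $\mathcal{N}_p(\bm{0}_p,\bSigma)$ vectors.
The eigenvalues of $\bSigma$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$, and $\bgamma_1$ is a unit eigenvector for $\lambda_1$.
We write
\[
\tau=\tr(\bSigma),\quad
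a=\tr(\bSigma^2)+\tau^2,\quad
b=\lambda_1+\tau,\quad
c=\|\bm{X}\bm{\alpha}\|^2,\quad
d=\lambda_1-\lambda_2 .
\]

\citet{TM24} introduced the estimators $\hat{\bgamma}_1(w)$, $0\le w\le1$, recalled in Section~\ref{sec:2}.
Their main theorem (Theorem~3.3 there) states that
\begin{equation}\label{UP}
\E\left[\min_{\theta=\pm1}\|\theta\hat{\bgamma}_1(w)-\bgamma_1\|^2\right]
\le \Phi(w):=\frac{8a\{q(1-2w)+(n-1)w^2\}+16bc(1-w)^2}{[d\{q+(n-1-2q)w\}+c(1-w)]^2}.
\end{equation}
Their choice of weight and their consistency theorems for non-random weights are derived from \eqref{UP}.
\citet[Lemma~3.1]{TM26} quote the same bound in their study of asymptotic normality.
The original proof, the only one we know of, calculates the variances of the two sum-of-squares matrices separately.
It uses the independence of these matrices, the second moments of the Wishart distribution, the expansion of a noncentral matrix square, and a lemma on third moments.
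It then applies the Davis--Kahan theorem.

Two known devices let us avoid these calculations.
The first is to compare the Rayleigh quotients of the sample and population eigenvectors, as in \citet[Section~3.2]{VL12}; this is also a standard route to inequalities of Davis--Kahan type.
The earlier argument closest to ours is that of \citet[Proposition~2.2]{RW20}, who combine this comparison with a fourth-moment bound for centered, identically distributed observations.
The second device is Gaussian decoupling through the sum and difference of two independent copies.
\citet[Lemma~3.2]{LV12} and \citet[Section~5]{vH17} use it for operator norms of sample covariance matrices of centered data, and \citet{S14} does so for compound Wishart matrices.

This paper observes that the two devices reduce \eqref{UP} to the formula for the mean of a quadratic form.
We treat the weighted matrix as one quadratic form, without splitting it or removing the mean of the data, and decouple it in the Frobenius norm.
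This costs at most a factor of two, which the direct comparison of Rayleigh quotients saves over the original proof.
Both steps are proved in full, so none of the cited results is assumed.
Sections~\ref{sec:2} and~\ref{sec:3} contain the proof and the minimization of $\Phi$.
Sections~\ref{sec:4} and~\ref{sec:5} recover the four consistency theorems for non-random weights.

\section{Estimators based on weighted sum-of-squares matrices}\label{sec:2}

This section writes the estimators in terms of a single quadratic form.
The matrices
\[
\bm{P}=\bm{X}(\bm{X}'\bm{X})^{-1}\bm{X}',\qquad
\bm{Q}=\bm{I}_n-n^{-1}\bm{1}_n\bm{1}_n'-\bm{P}
\]
are orthogonal projections of ranks $q$ and $n-1-q$ with $\bm{P}\bm{Q}=\bm{0}$.
The regression and residual sum-of-squares matrices are $\bm{S}_R=\bm{Y}'\bm{P}\bm{Y}$ and $\bm{S}_E=\bm{Y}'\bm{Q}\bm{Y}$.
For a non-random $w\in[0,1]$, the estimator $\hat{\bgamma}_1(w)$ is any measurably chosen unit eigenvector for the largest eigenvalue of
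\[
\bm{S}=(1-w)\bm{S}_R+w\bm{S}_E=\bm{Y}'\bm{A}\bm{Y},\qquad
\bm{A}=(1-w)\bm{P}+w\bm{Q}.
\]
Since $\bm{A}^2=(1-w)^2\bm{P}+w^2\bm{Q}$, $\bm{A}\bm{1}_n=\bm{0}_n$, and $\bm{A}\bm{X}=(1-w)\bm{X}$, we have
\begin{equation}\label{A}
\begin{gathered}
\tr(\bm{A})=q+(n-1-2q)w>0,\qquad
\tr(\bm{A}^2)=q(1-2w)+(n-1)w^2,\\
\bm{A}\,\E[\bm{Y}]=(1-w)\bm{X}\bm{\alpha}\bgamma_1'.
\end{gathered}
\end{equation}

We need one moment formula.
If $\bm{Z}=(\bm{z}_1,\dots,\bm{z}_n)'$ has independent rows with common covariance matrix $\bm{\Psi}$, and $\bm{C}$ is a non-random $n\times n$ matrix, then taking expectations in $\bm{Z}'\bm{C}\bm{Z}=\sum_{i,j}C_{ij}\bm{z}_i\bm{z}_j'$ gives
\begin{equation}\label{mean}
\E[\bm{Z}'\bm{C}\bm{Z}]=\tr(\bm{C})\bm{\Psi}+\E[\bm{Z}]'\bm{C}\,\E[\bm{Z}].
\end{equation}
In particular,
\[
\bm{M}:=\E[\bm{S}]=\tr(\bm{A})\bSigma+c(1-w)\bgamma_1\bgamma_1'.
\]
Thus $\bgamma_1$ is the first principal eigenvector of $\bm{M}$, and the two largest eigenvalues of $\bm{M}$ differ by
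\[
g:=d\tr(\bm{A})+c(1-w)>0.
\]

\section{Upper bound for the mean squared error}\label{sec:3}

We first bound the fluctuation of $\bm{S}$ by two further applications of \eqref{mean}.

\begin{lemma}\label{lem}
For every $w\in[0,1]$,
\[
\E\left[\|\bm{S}-\bm{M}\|_\F^2\right]\le 2\tau^2\tr(\bm{A}^2)+4\tau c(1-w)^2,
\]
where $\|\cdot\|_\F$ is the Frobenius norm.
\end{lemma}

\begin{proof}
Let $\tilde{\bm{Y}}$ be an independent copy of $\bm{Y}$, and put $\tilde{\bm{S}}=\tilde{\bm{Y}}'\bm{A}\tilde{\bm{Y}}$.
The matrices $\bm{U}=\bm{Y}+\tilde{\bm{Y}}$ and $\bm{V}=\bm{Y}-\tilde{\bm{Y}}$ are jointly normal and uncorrelated, hence independent.
Each has independent rows with covariance matrix $2\bSigma$, and their means are $2\E[\bm{Y}]$ and $\bm{0}$, respectively.
With $\bm{T}=\bm{U}'\bm{A}\bm{V}$, we have $\bm{S}-\tilde{\bm{S}}=(\bm{T}+\bm{T}')/2$, so
\begin{equation}\label{sym}
2\,\E\left[\|\bm{S}-\bm{M}\|_\F^2\right]
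=\E\bigl[\|\bm{S}-\tilde{\bm{S}}\|_\F^2\bigr]
\le\E\left[\|\bm{T}\|_\F^2\right].
\end{equation}
Applying \eqref{mean} first to $\bm{V}$ conditionally on $\bm{U}$, and then to $\bm{U}$ with the help of \eqref{A}, we obtain
\begin{align}
\E\left[\|\bm{T}\|_\F^2\right]
&=\E\left[\tr(\bm{V}'\bm{A}\bm{U}\bm{U}'\bm{A}\bm{V})\right]
=2\tau\,\E\left[\tr(\bm{U}'\bm{A}^2\bm{U})\right]\nonumber\\
&=2\tau\left\{2\tau\tr(\bm{A}^2)+4c(1-w)^2\right\}.\label{T}
\end{align}
The lemma follows from \eqref{sym} and \eqref{T}.
\end{proof}

We can now prove \eqref{UP}, with $a$ and $b$ replaced by the smaller numbers $\tau^2$ and $\tau$.

\begin{theorem}\label{thm1}
In the model \eqref{model}, for every $w\in[0,1]$,
\[
\E\left[\min_{\theta=\pm1}\|\theta\hat{\bgamma}_1(w)-\bgamma_1\|^2\right]
\le\frac{8\tau^2\tr(\bm{A}^2)+16\tau c(1-w)^2}{g^2}
\le\Phi(w).
\]
\end{theorem}

\begin{proof}
Put $\bm{u}=\hat{\bgamma}_1(w)$ and $\bm{D}=\bm{u}\bm{u}'-\bgamma_1\bgamma_1'$, so that $\|\bm{D}\|_\F^2=2\{1-(\bgamma_1'\bm{u})^2\}$.
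Because $\bm{u}$ maximizes the Rayleigh quotient of $\bm{S}$, we have $\tr(\bm{S}\bm{D})\ge0$.
Therefore
\[
\frac g2\|\bm{D}\|_\F^2
\le\bgamma_1'\bm{M}\bgamma_1-\bm{u}'\bm{M}\bm{u}
\le\tr\bigl((\bm{S}-\bm{M})\bm{D}\bigr)
\le\|\bm{S}-\bm{M}\|_\F\|\bm{D}\|_\F,
\]
where the first inequality comes from expanding $\bm{u}$ in an orthonormal eigenbasis of $\bm{M}$, and the last is the Cauchy--Schwarz inequality.
Hence
\begin{equation}\label{det}
\min_{\theta=\pm1}\|\theta\bm{u}-\bgamma_1\|^2
=2(1-|\bgamma_1'\bm{u}|)
\le\|\bm{D}\|_\F^2
\le\frac{4\|\bm{S}-\bm{M}\|_\F^2}{g^2}.
\end{equation}
Taking expectations and using Lemma~\ref{lem} gives the first inequality of the theorem.
The second follows from \eqref{A}, $\tau^2\le a$, and $\tau\le b$.
\end{proof}

The proof of the main theorem is now complete.
The rest of the paper concerns its complements.

\begin{remark}\label{rem}
The exact variance in \citet[Lemma~3.1]{TM24} was not needed, but the same construction yields it.
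We have $\|\bm{S}-\tilde{\bm{S}}\|_\F^2=\{\|\bm{T}\|_\F^2+\tr(\bm{T}^2)\}/2$ and $\E[T_{jk}T_{kj}\mid\bm{U}]=2(\bm{U}'\bm{A}^2\bm{U})_{jk}\Sigma_{kj}$.
Summing over $j,k$ and using \eqref{mean} gives
\[
\E[\tr(\bm{T}^2)]=4\tr(\bSigma^2)\tr(\bm{A}^2)+8\lambda_1c(1-w)^2.
\]
Together with \eqref{T}, this shows that $\E[\|\bm{S}-\bm{M}\|_\F^2]=a\tr(\bm{A}^2)+2bc(1-w)^2$.
By \eqref{det}, the bound \eqref{UP} therefore holds even with $\Phi(w)/2$ in place of $\Phi(w)$.
\end{remark}

The minimizer of $\Phi$ was found by differentiation in \citet[Theorem~3.4]{TM24}.
The classical argument for inverse-variance weighting gives both the minimizer and the minimum.

\begin{theorem}\label{thm2}
The unique minimizer of $\Phi$ on $[0,1]$ is
\[
w^*=\frac{adq+2bcd}{2adq+2bcd+ac},
\]
and
\begin{equation}\label{harm}
\frac1{\Phi(w^*)}=\frac1{\Phi(0)}+\frac1{\Phi(1)}.
\end{equation}
\end{theorem}

\begin{proof}
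Define the positive numbers $v_0=aq+2bc$, $v_1=a(n-1-q)$, $g_0=dq+c$, and $g_1=d(n-1-q)$.
By the Cauchy--Schwarz inequality,
\[
\frac8{\Phi(w)}
=\frac{\{g_0(1-w)+g_1w\}^2}{v_0(1-w)^2+v_1w^2}
\le\frac{g_0^2}{v_0}+\frac{g_1^2}{v_1}
=\frac8{\Phi(0)}+\frac8{\Phi(1)}.
\]
Equality holds exactly when $(1-w)v_0/g_0=wv_1/g_1$, that is, when $(1-w)d(aq+2bc)=wa(dq+c)$.
The only solution is $w^*\in(0,1)$.
\end{proof}

We call $\hat{\bgamma}_1(w)$ consistent up to sign if $\min_{\theta=\pm1}\|\theta\hat{\bgamma}_1(w)-\bgamma_1\|\to0$ in probability.
By Theorem~\ref{thm1}, $\Phi(w)\to0$ is sufficient.
By \eqref{harm}, in any asymptotic regime,
\begin{equation}\label{iff}
\Phi(w^*)\to0\quad\Longleftrightarrow\quad\min\{\Phi(0),\Phi(1)\}\to0,
\end{equation}
so the order of $w^*$ never has to be determined.
For fixed $q$ and fixed $w\in(0,1)$, the inequalities $a\le2\tau^2$ and $b\le2\tau$ give, as $n\to\infty$,
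\begin{equation}\label{orders}
\Phi(0)=O\left(\frac{\tau^2}{c^2}+\frac{\tau}{c}\right),\quad
\Phi(w)=O\left(\frac{n\tau^2+c\tau}{(nd+c)^2}\right),\quad
\Phi(1)=O\left(\frac{\tau^2}{nd^2}\right),
\end{equation}
where the first estimate requires $c>0$.

\section{Consistency under weak identifiability}\label{sec:4}

Here the dimension is fixed and the eigenvalue gap shrinks.
We write $x\asymp y$ if $x/y$ is eventually bounded above and below by positive constants.

\begin{assumption}\label{ass1}
The quantities $p$, $q$, and $\bm{\alpha}$ are fixed.
As $n\to\infty$, the matrix $n^{-1}\bm{X}'\bm{X}$ has a positive-definite limit, $\tau\asymp1$, and $d\asymp n^{-\eta}$ for some $\eta>0$.
\end{assumption}

The following corollary contains Theorems~4.1 and~4.2 of \citet{TM24}.

\begin{corollary}
Under Assumption~\ref{ass1}, $\hat{\bgamma}_1(w)$ is consistent up to sign if
\[
\begin{array}{ll}
\bm{\alpha}\ne\bm{0}_q & \mbox{for } w=0,\\
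\bm{\alpha}\ne\bm{0}_q \mbox{ or } \eta<1/2 & \mbox{for fixed } w\in(0,1) \mbox{ and for } w=w^*,\\
\eta<1/2 & \mbox{for } w=1.
\end{array}
\]
\end{corollary}

\begin{proof}
We have $c\asymp n$ if $\bm{\alpha}\ne\bm{0}_q$, and $c=0$ otherwise.
In the former case, \eqref{orders} gives $\Phi(w)=O(n^{-1})$ for fixed $w\in[0,1)$.
In both cases, it gives $\Phi(w)=O(n^{2\eta-1})$ for fixed $w\in(0,1]$.
For $w^*$, apply \eqref{iff}.
\end{proof}

\section{Consistency for large $p$ and large $n$}\label{sec:5}

We next let the dimension grow with the sample size.

\begin{assumption}\label{ass2}
The number $q$ is fixed.
As $p\to\infty$, we have $n\asymp p^\delta$, $c\asymp p^\delta$, $\tau\asymp p$, and $d\asymp p^\beta$ for some $\delta>0$ and $\beta\le1$.
\end{assumption}

The following corollary contains Theorems~5.1 and~5.2 of \citet{TM24}.

\begin{corollary}
Under Assumption~\ref{ass2}, $\hat{\bgamma}_1(w)$ is consistent up to sign if
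\[
\begin{array}{ll}
\delta>1 & \mbox{for } w=0,\\
\delta>\min\{2-2\beta,2\} & \mbox{for fixed } w\in(0,1),\\
\delta>2-2\beta & \mbox{for } w=1,\\
\delta>\min\{2-2\beta,1\} & \mbox{for } w=w^*.
\end{array}
\]
\end{corollary}

\begin{proof}
The three estimates in \eqref{orders} become $O(p^{2-2\delta}+p^{1-\delta})$, $O(p^{2-\delta}/(1+p^\beta)^2)$, and $O(p^{2-2\beta-\delta})$, which proves the first three lines.
The last line follows from \eqref{iff}.
\end{proof}

\section{Concluding remarks}\label{sec:6}

We proved \eqref{UP} for all weights and all parameter values of the model \eqref{model}, using the mean of a quadratic form and a comparison of Rayleigh quotients.
Normality entered only once, in the independence of $\bm{Y}+\tilde{\bm{Y}}$ and $\bm{Y}-\tilde{\bm{Y}}$.
The identity \eqref{harm} then replaced the case analysis for the optimal weight.
Theorem~\ref{thm1} and Remark~\ref{rem} improve the constants of \eqref{UP} but not its order in $n$ and $p$.
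We have not revisited the estimated weight studied in Section~6 of \citet{TM24}.

\begin{thebibliography}{9}

\bibitem[Levina and Vershynin(2012)]{LV12}
Levina, E. and Vershynin, R. (2012).
Partial estimation of covariance matrices.
\emph{Probability Theory and Related Fields} \textbf{153}, 405--419. arXiv:1008.1716.

\bibitem[Rei{\ss} and Wahl(2020)]{RW20}
Rei{\ss}, M. and Wahl, M. (2020).
Nonasymptotic upper bounds for the reconstruction error of PCA.
\emph{Annals of Statistics} \textbf{48}, 1098--1123. arXiv:1609.03779.

\bibitem[Soloveychik(2014)]{S14}
Soloveychik, I. (2014).
Error bound for compound Wishart matrices.
arXiv:1402.5581.

\bibitem[Tarpey and Ivey(2006)]{TI06}
Tarpey, T. and Ivey, C.~T. (2006).
Allometric extension for multivariate regression.
\emph{Journal of Data Science} \textbf{4}, 479--495.

\bibitem[Tsukuda and Matsuura(2024)]{TM24}
Tsukuda, K. and Matsuura, S. (2024).
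Estimators for multivariate allometric regression model.
arXiv:2402.11219.

\bibitem[Tsukuda and Matsuura(2026)]{TM26}
Tsukuda, K. and Matsuura, S. (2026).
Hybrid principal component analysis in multivariate allometric regression.
arXiv:2606.30994.

\bibitem[van Handel(2017)]{vH17}
van Handel, R. (2017).
Structured random matrices.
In \emph{Convexity and Concentration}, Springer. arXiv:1610.05200.

\bibitem[Vu and Lei(2012)]{VL12}
Vu, V.~Q. and Lei, J. (2012).
Minimax rates of estimation for sparse PCA in high dimensions.
In \emph{Proceedings of AISTATS 2012}. arXiv:1202.0786.

\end{thebibliography}

\noindent
Numbered sections and results of cited works refer to their arXiv versions.

\end{document}
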